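\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\one}{\mathbf{1}}

\title{\bf How Fast Do Lotteries and Committees Approach Metric Distortion 3 under Group-Fair Objectives?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who are divided into groups rank alternatives by their distance in an unknown metric space. For the group-fair objectives {\em Max-of-Avg} and {\em Avg-of-Max}, Amanatidis, Anshelevich, Jerrett and Voudouris showed that knowing the groups yields distortion $3$ when there are two alternatives, and left the general case open. We let the mechanism use up to $s$ alternatives, either as the support of a {\em lottery} or as a deterministic {\em committee} that serves each agent by its nearest member. The benchmark is the best single alternative. In the worst case over all instances, the optimal distortion tends to $3$ but exceeds $3$ for every finite $s$, and we determine the rate of convergence.

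For lotteries, the optimal group-aware distortion is $3+\Theta(1/s)$ under both objectives, and the upper bound holds for every monotone norm of the agents' distances. For committees the objectives separate: it is $3+\Theta(1/s)$ for Max-of-Avg, but $3+2^{-\Theta(s)}$ for Avg-of-Max. The exponential rate requires knowing the groups, since with unknown groups of equal size the answer is again $3+\Theta(1/s)$. For Avg-of-Max with $k$ known groups, distortion $3$ takes a lottery over $\Theta(k)$ alternatives, but a committee of only $\Theta(\log k)$.
\end{abstract}

\section{Introduction}

A voting rule sees how agents rank the alternatives, but not how much each alternative costs them. {\em Distortion} measures what is lost as a result: it is the worst-case ratio between the cost of the chosen outcome and the cost of the best alternative. When costs are distances in a metric space and the objective is their sum, the theory is organized around the number $3$. This is the optimal distortion of deterministic rules~\cite{ABEPS,GHS}, and modest additional power is enough to beat it. A lottery over a constant number of alternatives does so~\cite{CGRW,SS}, and so does a committee of five~\cite{Peters}.

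The sum of distances can hide a poor outcome for a whole district or community. Two objectives that account for such groups are {\em Max-of-Avg}, the largest average distance within a group, and {\em Avg-of-Max}, the average over groups of the largest distance within each~\cite{AFV}. Amanatidis et al.~\cite{AAJV} asked how much it helps a mechanism to know the groups. Without this knowledge, they found that the optimal deterministic ordinal distortion is $5$ (for Avg-of-Max, when the groups have equal size). With it, they obtained $3$ when there are two alternatives or when the distances between alternatives are known. They left open the general group-aware case, randomized mechanisms, and other objectives.

This raises two questions. What does it take to reach distortion $3$ from rankings alone when the objective is group-fair? And how much of that effort is saved by knowing the groups?

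\subsection{Our Contribution}

We measure the effort by the number $s$ of alternatives that a mechanism uses. An {\em $s$-lottery} is a distribution over at most $s$ alternatives. An {\em $s$-committee} is a deterministically chosen set of at most $s$ alternatives, in which each agent pays her distance to the nearest member. Both are compared with the best single alternative, so $s=1$ is the model of~\cite{AAJV}. Table~\ref{tab} gives the optimal distortion in every case, up to a constant factor in the excess over $3$ or, in the last entry, in its exponent.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l|l}
 & & Group-oblivious & Group-aware \\ \hline
Max-of-Avg & $s$-lottery & $3+\Theta(1/s)$ (\ref{thm:moa}, \ref{thm:lottery}) & $3+\Theta(1/s)$ (\ref{thm:moa}, \ref{thm:lottery}) \\
 & $s$-committee & $3+\Theta(1/s)$ (\ref{thm:moa}, \ref{thm:lottery}) & $3+\Theta(1/s)$ (\ref{thm:moa}, \ref{thm:lottery}) \\ \hline
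Avg-of-Max & $s$-lottery & $3+\Theta(1/s)$ (\ref{thm:oblivious}, \ref{thm:lottery}) & $3+\Theta(1/s)$ (\ref{thm:aom-lottery}, \ref{thm:lottery}) \\
 & $s$-committee & $3+\Theta(1/s)$ (\ref{thm:oblivious}, \ref{thm:lottery}) & $3+2^{-\Theta(s)}$ (\ref{thm:aom-lower}, \ref{thm:halving}) \\ \hline
\end{tabular}
\caption{Optimal distortion as $s$ grows, with the theorems that give the lower and the upper bound. The group-oblivious entries for Avg-of-Max assume groups of equal size.}
\label{tab}
\end{table}

In Section~\ref{sec:oblivious} we give an $s$-lottery with distortion $3+O(1/s)$ for every monotone norm of the agents' distances. It needs no knowledge of the groups for Max-of-Avg, or for Avg-of-Max with groups of equal size. With unrestricted support, the optimal group-aware distortion is exactly $3$ for both objectives.

Section~\ref{sec:aware} contains our main results, which concern group-aware mechanisms. For Max-of-Avg, every $s$-committee mechanism has distortion $3+\Omega(1/s)$. Thus, even a mechanism that knows the groups and opens all $s$ alternatives at once converges no faster than the oblivious lottery. For Avg-of-Max, the same lower bound holds for lotteries, but committees do exponentially better. We introduce a mechanism, {\sc Halving}, which replaces a set of alternatives by a committee of logarithmic size. It achieves distortion $3+O(2^{-s})$, and it achieves $3$ with $\lceil\log_2k\rceil+1$ members when there are $k$ groups. Both guarantees are optimal up to a constant factor in the committee size. So the two objectives, for which the bounds of~\cite{AAJV} coincide on groups of equal size, differ sharply in how much the group structure is worth.

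At $s=1$, our lower bounds show that the two-alternative guarantee of~\cite{AAJV} does not extend to general instances, for either objective. We do not determine the exact constant at $s=1$. Our group-aware lower bounds use general metric spaces and many alternatives.

\subsection{Related Work}

Metric distortion was introduced by Anshelevich et al.~\cite{ABEPS}. For the social cost (the sum of distances), Gkatzelis et al.~\cite{GHS} matched the deterministic lower bound of $3$, and Kizilkaya and Kempe~\cite{KK} gave a simpler optimal rule. Random dictatorship also has distortion $3$~\cite{AP}, and Charikar et al.~\cite{CRWW} were the first to beat this by a constant. One ingredient of their rule is random dictatorship restricted to a subset of the alternatives, an idea that we also use. Cai et al.~\cite{CGRW} beat $3$ with lotteries of constant support, Jia and Peng~\cite{JP} gave explicit tradeoffs, and Seddighin and Seddighin~\cite{SS} showed that two alternatives suffice. For the maximum distance, the optimal randomized distortion with $m$ alternatives is $3-2/m$~\cite{Percentile}. Our lower bounds build their metrics from the biased metrics of~\cite{CR,CRWW}.

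Comparing a committee with the best single alternative is the bi-criteria model of Banihashem et al.~\cite{Bicriteria}. Peters~\cite{Peters} obtained distortion $1+O(1/s)$ for the social cost in this model, using the {\em undominated sets} studied in~\cite{ELS,JMW,CLRVW}. These sets are the starting point of our upper bounds too. Our Max-of-Avg lower bound needs digraphs without short cycles in which every small set has a common in-neighbor. Such digraphs were shown to exist by Anbalagan et al.~\cite{AHLNVW}. We construct them directly, because we need one further property.

The two objectives originate in distributed voting~\cite{AFV}. The work closest to ours is~\cite{AAJV}, whose model Voudouris~\cite{Voudouris} has since extended to facility assignment.

\section{Preliminaries}

There is a set $N$ of $n$ agents and a set $A$ of $m$ alternatives, located in a metric space with distance $d$; distinct points may be at distance $0$. Agent $i$ reports a strict ranking $\succ_i$ of $A$, and $a\succeq_i b$ means that $a\succ_i b$ or $a=b$. The metric is {\em consistent} with the rankings: $a\succ_i b$ implies $d(i,a)\le d(i,b)$. By the triangle inequality, for any alternative $o$,
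\begin{equation}\label{eq:basic}
a\succeq_i b \quad\Longrightarrow\quad d(i,a)\le d(i,o)+d(b,o) \ \text{ and } \ d(a,o)\le 2d(i,o)+d(b,o).
\end{equation}

The agents are partitioned into $k$ groups, which are {\em symmetric} if they have equal size. For $y\in\mathbb{R}_{\ge0}^N$, the objectives Max-of-Avg and Avg-of-Max are, respectively,
\[
f(y)=\max_{g}\frac{1}{|g|}\sum_{i\in g}y_i
\qquad\text{and}\qquad
f(y)=\frac1k\sum_{g}\max_{i\in g}y_i .
\]
Both are {\em monotone norms}, by which we mean nondecreasing, subadditive and positively homogeneous functions on $\mathbb{R}_{\ge0}^N$, scaled so that $f(\one)=1$.

For a nonempty $W\subseteq A$, let $d(i,W)=\min_{w\in W}d(i,w)$ and $\cost(W)=f\big((d(i,W))_{i\in N}\big)$. We write $\cost(w)$ for $\cost(\{w\})$. The cost of a lottery $\pi$ is $\mathbb{E}_{w\sim\pi}[\cost(w)]$. A {\em group-oblivious} mechanism maps the rankings to an outcome, while a {\em group-aware} mechanism also sees the groups. Neither sees any distances. The {\em distortion} of a mechanism is the supremum, over all instances, of the cost of its outcome divided by $\min_{a\in A}\cost(a)$.

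The support of a lottery, used as a committee, costs no more than the lottery. Hence upper bounds for $s$-lotteries apply to $s$-committees, and lower bounds for $s$-committees apply to $s$-lotteries.

\paragraph{Tools for upper bounds.}
A {\em weighting} for $f$ is a probability vector $p$ on $N$ such that $\sum_ip_iy_i\le f(y)$ for all $y\ge0$. Every monotone norm has one. Indeed, a subgradient $p$ of $f$ at $\one$ satisfies $f(y)\ge1+\sum_ip_i(y_i-1)$. Taking $y=0$ and $y=2\cdot\one$ gives $\sum_ip_i=1$, and lowering one coordinate of $\one$ gives $p_i\ge0$. The uniform vector is a weighting for Max-of-Avg, and also for Avg-of-Max with symmetric groups.

\begin{theorem}[{Charikar et al.~\cite[Theorem 2]{CLRVW}}]\label{thm:undominated}
For any rankings, any probability vector $p$ on $N$ and any integer $q\ge1$, there is a nonempty set $Q$ of at most $q$ alternatives with the following property. For every $a\in A$, the agents who rank $a$ above all members of $Q$ have total weight at most $10/q$.
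\end{theorem}

The cited result is stated for equal weights, with the constant $9.8217$. Rational weights follow by duplicating agents. Real weights follow by taking limits, as there are finitely many sets $Q$.

\paragraph{A tool for lower bounds.}
A {\em level function} for $o\in A$ is a map $x:A\to[0,1]$ with $x(o)=0$. For an agent $i$ and a nonempty $W\subseteq A$, define
\[
R_i=\max\{x(a)-x(b): a\succeq_i b\},\qquad
L_i(W)=\min\{x(b): w\succeq_i b\text{ for some }w\in W\}.
\]
Both lie in $[0,1]$ and depend on $i$ only through her ranking. If $x(a)\ge1/2$ for all $a\ne o$, then
\begin{equation}\label{eq:R}
R_i\le\max\Big\{\tfrac12,\ \max_{a\succeq_i o}x(a)\Big\}.
\end{equation}
The next lemma adapts the biased metrics of~\cite{CR,CRWW} to groups.

\begin{lemma}\label{lem:metric}
Let $f$ be Max-of-Avg or Avg-of-Max, and let $x$ be a level function for $o$ with $f(R)\le1-\eta$, where $0\le\eta<1$. There is a consistent metric in which $\cost(o)=1-\eta$ and
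\[
\cost(W)=1-\eta+2f(L(W))\quad\text{for every nonempty }W\subseteq A.
\]
In particular, if $f(L(W))\ge1-\zeta$ for some $\zeta\le\eta$, then $\cost(W)/\cost(o)\ge3+2(\eta-\zeta)$. The same bound holds for a lottery $\pi$ with $\mathbb{E}_{w\sim\pi}[f(L(\{w\}))]\ge1-\zeta$.
\end{lemma}

\begin{proof}
Since $f(R)\le1-\eta$, we can choose numbers $r_i\ge R_i$ as follows. For Max-of-Avg, their average in every group is exactly $1-\eta$. For Avg-of-Max, they are constant within each group, and these constants have average exactly $1-\eta$. Set
\[
d(i,a)=r_i+2L_i(\{a\}).
\]
This is nondecreasing along the ranking of $i$, and $d(i,o)=r_i$. The stated costs follow from the choice of the $r_i$.

We have $L_j(\{a\})\ge x(a)-R_j$, so $d(j,a)\ge2x(a)-r_j$. Therefore, for all agents $i,j$ and alternatives $a,b$,
\[
d(i,b)+d(j,b)+d(j,a)\ \ge\ r_i+r_j+2x(a)-r_j\ \ge\ d(i,a).
\]
Thus, in the complete bipartite graph on $N\cup A$ with these lengths, any path of three edges can be replaced by a single edge without getting longer. The shortest-path metric of this graph therefore extends $d$. Finally, $1+2\frac{1-\zeta}{1-\eta}\ge3+2(\eta-\zeta)$.
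\end{proof}

\section{Group-Oblivious Mechanisms}\label{sec:oblivious}

We begin with a lower bound for Avg-of-Max, obtained by extending an instance of~\cite{AAJV} from one winner to $s$. The lower bound for Max-of-Avg holds even for known groups and appears in Section~\ref{sec:moa}.

\begin{theorem}\label{thm:oblivious}
For Avg-of-Max, every group-oblivious $s$-committee mechanism has distortion at least $3+2/s$, even with symmetric groups.
\end{theorem}

\begin{proof}
Fix an integer $\lambda\ge s+1$. Take $s+1$ alternatives, each ranked first by $\lambda(\lambda-1)$ agents. The chosen committee $W$ omits some alternative $o$. On the real line, place $o$ at $2$ and all other alternatives at $0$. Form groups of size $\lambda$ as follows.
\begin{itemize}
\item There are $s\lambda$ mixed groups. Each has $\lambda-1$ agents who do not rank $o$ first, placed at $1$, and one agent who does, placed at $3$.
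\item The remaining agents all rank $o$ first. They are placed at $2$ and form $\lambda-1-s$ groups.
\end{itemize}
Then $k\cdot\cost(W)=3s\lambda+2(\lambda-1-s)$ and $k\cdot\cost(o)=s\lambda$. The ratio tends to $3+2/s$ as $\lambda\to\infty$.
\end{proof}

For the upper bound, fix a weighting $p$ for $f$. The mechanism {\sc Undominated-Dictator} takes the set $Q$ of Theorem~\ref{thm:undominated} with $q=s$, draws an agent $i$ with probability $p_i$, and returns her favorite member $w(i)$ of $Q$.

\begin{theorem}\label{thm:lottery}
For every monotone norm and every $s>10$, {\sc Undominated-Dictator} returns an $s$-lottery with distortion at most $3+\frac{20}{s-10}$. With the uniform weighting, it attains this bound group-obliviously for Max-of-Avg, and for Avg-of-Max with symmetric groups.
\end{theorem}

\begin{proof}
Let $o$ be optimal. Let $B$ be the set of agents who rank $o$ above all of $Q$, and let $\beta\le10/s$ be its weight. Put
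\[
\Delta=\sum_ip_i\,d(w(i),o),\qquad h=\min_{w\in Q}d(w,o)\le\Delta .
\]
If $i\notin B$, then $w(i)\succeq_io$, so $d(w(i),o)\le2d(i,o)$ by~\eqref{eq:basic}. If $i\in B$, we apply~\eqref{eq:basic} with $b$ the member of $Q$ closest to $o$, and get $d(w(i),o)\le2d(i,o)+h$. Hence
\[
\Delta\le2\sum_ip_i\,d(i,o)+\beta h\le2\,\cost(o)+\beta\Delta .
\]
Every alternative $w$ satisfies $\cost(w)\le\cost(o)+d(w,o)$, by the triangle inequality and the properties of $f$. The expected cost is therefore at most
\[
\cost(o)+\Delta\le\Big(1+\frac{2}{1-\beta}\Big)\cost(o)\le\Big(3+\frac{20}{s-10}\Big)\cost(o).\qedhere
\]
\end{proof}

The same argument settles the case of unrestricted support.

\begin{corollary}\label{cor:three}
For every monotone norm, returning the top choice of an agent drawn from a weighting has distortion at most $3$. For Max-of-Avg and Avg-of-Max, no lottery mechanism has distortion below $3$, even if it is group-aware and the groups are symmetric.
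\end{corollary}

\begin{proof}
For the upper bound, take $Q=A$ in the previous proof, so that $\beta=0$. For the lower bound, take $m$ agents with distinct top choices. For Max-of-Avg make each agent a group, and for Avg-of-Max use two groups that are both copies of these $m$ agents. Some alternative $o$ is chosen with probability at most $1/m$. Give all other alternatives level $1$. An agent $i$ who ranks $o$ first has $L_i(\{w\})=1$ for all $w\ne o$. Lemma~\ref{lem:metric} with $\eta=0$ thus gives $\cost(o)=1$ and $\cost(w)=3$ for $w\neq o$. The distortion is at least $3-2/m$ for every $m$.
\end{proof}

\section{Group-Aware Mechanisms}\label{sec:aware}

When the groups are known, a lower bound must fix them before the mechanism makes its choice. Only the metric may depend on the outcome.

\subsection{Max-of-Avg}\label{sec:moa}

We will create one group for each possible committee $W$, in which almost all agents rank $W$ last. The difficulty is that every alternative must be inexpensive for every group in the metric where that alternative is optimal. This includes the members of $W$ and the group that ranks them last. We arrange this with the help of the following digraph.

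\begin{lemma}\label{lem:graph}
For all integers $s,\ell\ge1$ there is a finite digraph, with a type in $\{1,\dots,s+1\}$ for each vertex, such that:
\begin{enumerate}
\item[(a)] every set of at most $s$ vertices has a common in-neighbor of each type;
\item[(b)] there is no closed walk whose length is between $1$ and $\ell$;
\item[(c)] there is a distribution over rankings of the vertices, with rational probabilities, under which each vertex is above all its out-neighbors with probability at least $1/(s+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $1+s+\dots+s^\ell$ colors. A vertex is any tuple $(t,J_0,\dots,J_\ell)$ in which $t$ is a type, $J_0$ consists of a single color (the color of the vertex), and each $J_j$ with $j\ge1$ is a set of at most $s^j$ colors disjoint from $J_0$. There is an arc $u\to v$ if $J_j(v)\subseteq J_{j+1}(u)$ for all $0\le j<\ell$.

For (a), given a set $W$, put $J_{j+1}=\bigcup_{w\in W}J_j(w)$. These sets have the permitted sizes and leave at least one color unused, which we take for $J_0$. Any type may be attached. For (b), a walk of length $j$ from $u$, with $1\le j\le\ell$, ends at a vertex whose color lies in $J_j(u)$, and so does not end at $u$. For (c), order the colors uniformly at random and rank the vertices by color, breaking ties in a fixed way. The out-neighbors of $u$ have colors in $J_1(u)$, and the color of $u$ precedes all of these with probability at least $1/(s+1)$.
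\end{proof}

\begin{theorem}\label{thm:moa}
For Max-of-Avg and every $s\ge1$, every group-aware $s$-committee mechanism has distortion at least $3+\frac{1}{64(s+1)}$, even with symmetric groups.
\end{theorem}

\begin{proof}
Let $\eta=\frac1{64(s+1)}$. The alternatives are the vertices of the digraph of Lemma~\ref{lem:graph} with $\ell=s(2s+1)$, and $t(a)$ denotes the type of $a$.

\medskip\noindent{\bf Levels.}
Let $U_1(a)\subseteq U_2(a)\subseteq U_3(a)$ be the sets of alternatives reachable from $a$ by a walk of positive length at most
\[
1,\qquad t(a),\qquad 2s+2-t(a),
\]
respectively. By (b), $a\notin U_3(a)$. The second radius increases with the type and the third decreases. So for every arc $o\to w$,
\begin{equation}\label{eq:nest}
t(w)<t(o)\ \Longrightarrow\ U_2(w)\subseteq U_2(o),\qquad
t(w)>t(o)\ \Longrightarrow\ U_3(w)\subseteq U_3(o).
\end{equation}
Define a level function $x^a$ for $a$ by $x^a(a)=0$ and, for $b\ne a$,
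\[
x^a(b)=\begin{cases}
1 & \text{if } b\in U_1(a),\\
31/32 & \text{if } b\in U_2(a)\setminus U_1(a),\\
7/8 & \text{if } b\in U_3(a)\setminus U_2(a),\\
1/2 & \text{otherwise.}
\end{cases}
\]
Write $R^a$ and $L^a$ for the associated quantities. By~\eqref{eq:R}, if agent $i$ ranks $a$ above all of $U_1(a)$, $U_2(a)$ or $U_3(a)$, then $1-R^a_i$ is at least $1/32$, $1/8$ or $1/2$, respectively.

\medskip\noindent{\bf Groups.}
Consider any nonempty $W\subseteq A$ with $|W|\le s$. Some type does not occur in $W$. By (a), we can fix a common in-neighbor $o=o(W)$ of that type, so that $W\subseteq U_1(o)$.

The relation $w'\in U_3(w)$ is acyclic on $W$, because a cycle would yield a closed walk of length at most $s(2s+1)$. Fix an order of $W$ in which $w$ precedes $w'$ whenever $w'\in U_3(w)$. For $j\in\{2,3\}$, let $\sigma_j$ be a ranking that lists
\[
\text{first } A\setminus U_j(o),\qquad\text{then $W$ in this order,}\qquad\text{then } U_j(o)\setminus W.
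\]
The group $g_W$ is composed as follows.
\begin{itemize}
\item A fraction $8\eta$ of its agents have the ranking $\sigma_2$.
\item A fraction $2\eta$ have the ranking $\sigma_3$.
\item The remaining fraction $1-10\eta\ge1/2$ are {\em ordinary}. Their rankings are distributed as in (c), except that $W$ is moved to the bottom.
\end{itemize}
The instance has one such group for every $W$. All fractions are rational, so the groups can be given a common size.

\medskip\noindent{\bf Bounding $R$.}
We claim that, for every alternative $a$ and every group $g_W$, the average of $1-R^a_i$ over $g_W$ is at least $\eta$. With $o=o(W)$, there are three cases.
\begin{itemize}
\item If $a\notin W$, then at least a $1/(s+1)$ fraction of the ordinary agents rank $a$ above all of $U_1(a)$, since moving $W$ down preserves this property. The average is at least $\frac12\cdot\frac1{s+1}\cdot\frac1{32}=\eta$.
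\item If $a\in W$ and $t(a)<t(o)$, then $\sigma_2$ ranks $a$ above all of $U_2(a)$, by~\eqref{eq:nest} and the order on $W$. The average is at least $8\eta\cdot\frac18=\eta$.
\item If $a\in W$ and $t(a)>t(o)$, then $\sigma_3$ ranks $a$ above all of $U_3(a)$ for the same reasons. The average is at least $2\eta\cdot\frac12=\eta$.
\end{itemize}
Hence $f(R^a)\le1-\eta$ for every $a\in A$.

\medskip\noindent{\bf Bounding $L$.}
Suppose that the mechanism selects $W$, and let $o=o(W)$. The ordinary agents of $g_W$ have $L^o_i(W)=1$. Those with ranking $\sigma_2$ have $L^o_i(W)\ge31/32$, and those with ranking $\sigma_3$ have $L^o_i(W)\ge7/8$. Therefore
\[
f(L^o(W))\ge1-\frac{8\eta}{32}-\frac{2\eta}{8}=1-\frac\eta2 .
\]
Lemma~\ref{lem:metric} with $\zeta=\eta/2$ shows that the distortion is at least $3+\eta$.
\end{proof}

\subsection{Avg-of-Max: Lotteries}

Both of our group-aware lower bounds for Avg-of-Max use {\em colored instances}, defined as follows. There is a set $C$ of colors. Each alternative $a$ is a pair $(c(a),J(a))$ of a color and a set $J(a)\subseteq C\setminus\{c(a)\}$. Let $U(a)$ be the set of alternatives whose color lies in $J(a)$.

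A ranking {\em respects} the color $c$ if it puts every alternative $a$ of color $c$ above all of $U(a)$. A {\em $c$-group} has an agent for each ranking that respects $c$, and a {\em free group} has an agent for every ranking. Each group is of one of these kinds, and $\mu_c$ denotes the fraction of groups that are $c$-groups. We duplicate agents within groups to make the groups symmetric.

\begin{lemma}\label{lem:colored}
In a colored instance, let $x$ be $0$ at $o$, $1$ on $U(o)$, and $1/2$ elsewhere. Then, for Avg-of-Max:
\begin{enumerate}
\item[(i)] $f(R)\le1-\mu_{c(o)}/2$, and if $U(o)=A\setminus\{o\}$ then $f(R)\le1-\mu_{c(o)}$.
\item[(ii)] Every nonempty $W\subseteq U(o)$ satisfies $f(L(W))\ge1-\sum_{w\in W}\mu_{c(w)}\,\delta(w)$, where
\[
\delta(w)=\begin{cases}0&\text{if }J(w)\subseteq J(o),\\ 1&\text{if }c(o)\in J(w),\\ 1/2&\text{otherwise.}\end{cases}
\]
\end{enumerate}
\end{lemma}

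\begin{proof}
In a $c(o)$-group every agent $i$ ranks $o$ above all of $U(o)$, so $R_i\le1/2$ by~\eqref{eq:R}. If $U(o)=A\setminus\{o\}$, these agents have $R_i=0$. This proves (i).

For (ii), a free group has an agent $i$ who ranks $W$ last, and then $L_i(W)=1$. Now consider a $c$-group. Let $W_c$ be the set of members of $W$ with color $c$, and let $D=W\cup\bigcup_{w\in W_c}U(w)$. Rank $A\setminus D$ above $D$, and within each of these two parts put the alternatives of color $c$ first. This ranking respects $c$. Indeed, an alternative of color $c$ outside $D$ is above all alternatives of other colors. One inside $D$ belongs to $W_c$, so its set $U(\cdot)$ lies in $D$ and below it. The agent $i$ with this ranking has
\[
L_i(W)\ge\min_{b\in D}x(b)\ge1-\sum_{w\in W_c}\delta(w).
\]
Averaging over the groups gives (ii).
\end{proof}

To defeat lotteries we use two classes of alternatives. Each class supplies a challenger that gains against the other class and loses little against its own.

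\begin{theorem}\label{thm:aom-lottery}
For Avg-of-Max with $k\ge45s$ symmetric groups, every group-aware $s$-lottery mechanism has distortion at least $3+\frac1{2k}$. In particular, its distortion over all instances is at least $3+\frac1{90s}$.
\end{theorem}

\begin{proof}
Let $C$ be the union of two disjoint sets $C_1$ and $C_2$ of $9s$ colors each.
\begin{itemize}
\item For each $c\in C_1$ there are four $c$-groups, and an alternative $(c,J)$ for every $J\subseteq C\setminus\{c\}$ with $|J|\le s$. These alternatives form class $1$.
\item For each $c\in C_2$ there is one $c$-group and the single alternative $(c,C\setminus\{c\})$. These alternatives form class $2$.
\end{itemize}
The other $k-45s$ groups are free.

Let $\pi$ be the chosen lottery, $S$ its support, and $\pi_j$ the probability of class $j$. For a color $c$, let $\beta_c$ be the probability that the winner $w$ is in class $1$ and has $c\in J(w)$. Then $\sum_c\beta_c\le s\pi_1$. Each $C_j$ has at least $8s$ colors that no member of $S$ has. Among them we can choose $c_j$ with $\beta_{c_j}\le\pi_1/8$.

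\medskip\noindent{\bf Case 1: $\pi_1\le1/2$.}
Let $o=(c_1,\{c(w):w\in S\})$, so that $S\subseteq U(o)$. By Lemma~\ref{lem:colored}, applied to each singleton in $S$, the hypotheses of Lemma~\ref{lem:metric} hold with
\[
\eta=\frac2k,\qquad\zeta=\frac{2\pi_1+2\beta_{c_1}+\pi_2}{k},\qquad
\eta-\zeta\ge\frac{\pi_2-\pi_1/4}{k}\ge\frac{3}{8k}.
\]

\noindent{\bf Case 2: $\pi_1>1/2$.}
Let $o=(c_2,C\setminus\{c_2\})$, so that $S\subseteq U(o)=A\setminus\{o\}$. Now $\delta(w)=0$ unless $c_2\in J(w)$, and we may take
\[
\eta=\frac1k,\qquad\zeta=\frac{4\beta_{c_2}+\pi_2}{k},\qquad
\eta-\zeta\ge\frac{\pi_1}{2k}\ge\frac1{4k}.
\]
In both cases the distortion is at least $3+2(\eta-\zeta)\ge3+\frac1{2k}$.
\end{proof}

\subsection{Avg-of-Max: Committees}

A committee can contain members of both classes at no penalty, so we now need many classes. Their parameters vary geometrically, which gives an exponentially small gap.

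\begin{theorem}\label{thm:aom-lower}
For Avg-of-Max with $k\ge2^{16s}$ symmetric groups, every group-aware $s$-committee mechanism has distortion at least $3+\frac1{2k}$. In particular, its distortion over all instances is at least $3+2^{-16s-1}$.
\end{theorem}

\begin{proof}
Let $T=12s$, and let $C$ be the union of disjoint sets $C_1,\dots,C_T$ with $|C_t|=s2^t$. For each $c\in C_t$ there are $2^{T-t}$ many $c$-groups, and an alternative $(c,J)$ for every $J\subseteq C\setminus\{c\}$ with $|J|\le s2^t$. This uses $sT2^T=12s^22^{12s}\le2^{16s}$ groups, and the others are free. Write $t(a)$ for the index with $c(a)\in C_{t(a)}$.

Let $W$ be the chosen committee. Since $\sum_{t=1}^T\sum_{w\in W}2^{-|t-t(w)|}\le3s$, there is an index $t$ with
\begin{equation}\label{eq:sparse}
\sum_{w\in W}2^{-|t-t(w)|}\le\frac14 .
\end{equation}
Let $J$ consist of the colors of the members of $W$, together with all sets $J(w)$ for $w\in W$ with $t(w)<t$. By~\eqref{eq:sparse},
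\[
|J|\le s+\tfrac14s2^t<s2^t .
\]
So there is a color $c\in C_t\setminus J$, and $o=(c,J)$ is an alternative with $W\subseteq U(o)$.

We apply Lemma~\ref{lem:colored}. Members with $t(w)<t$ have $\delta(w)=0$, and every other member has $\mu_{c(w)}=2^{-|t-t(w)|}\mu_c$. Using~\eqref{eq:sparse} again, we get $f(L(W))\ge1-\mu_c/4$, while $f(R)\le1-\mu_c/2$. By Lemma~\ref{lem:metric}, the distortion is at least $3+\mu_c/2\ge3+\frac1{2k}$.
\end{proof}

We now show that exponential convergence can be achieved. For $S\subseteq N$, let $F(S)=f(\one_S)$, where $\one_S$ is the indicator vector of $S$. Call a monotone norm {\em layered} if
\[
f(y)=\int_0^\infty F(\{i:y_i>t\})\,dt\qquad\text{for all }y\ge0,
\]
that is, if $f$ is the Lov\'asz extension of $F$. Avg-of-Max is layered, with $F(S)$ the fraction of groups that meet $S$. So are its variants with weighted or overlapping groups.

For a nonempty $Q\subseteq A$ and an alternative $a$, define
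\[
N(Q,a)=\{i: q\succeq_ia\text{ for some }q\in Q\},\qquad\phi(Q)=\min_{a\in A}F(N(Q,a)).
\]
We call $\phi(Q)\in[0,1]$ the {\em strength} of $Q$, and any $a$ that attains the minimum a {\em rival} of $Q$. Given a starting set $Q$, the mechanism {\sc Halving} builds a committee as follows.
\begin{enumerate}
\item While $|Q|>1$, split $Q$ into two parts whose sizes differ by at most one. Add a rival of the weaker part to the committee, and replace $Q$ by the stronger part. Ties are broken arbitrarily.
\item Add the one remaining member of $Q$ to the committee.
\end{enumerate}
The committee has at most $\lceil\log_2|Q|\rceil+1$ members. The idea is that the discarded part has a rival who dominates it at least as well as the optimum can dominate the part that is kept.

\begin{lemma}\label{lem:halving}
Let $f$ be a layered monotone norm and let $\phi(Q)>0$. The committee $W$ that {\sc Halving} builds from $Q$ satisfies $\cost(W)\le\big(1+2/\phi(Q)\big)\cost(o)$ for every $o\in A$.
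\end{lemma}

\begin{proof}
Let $Q=Q_0\supset Q_1\supset\dots\supset Q_\ell=\{q\}$ be the successive sets. Let $D_j=Q_{j-1}\setminus Q_j$, and let $w_j\in W$ be the chosen rival of $D_j$. By construction, $\phi(D_j)\le\phi(Q_j)$.

Define the excess of agent $i$ as $e_i=\max\{0,\,d(i,W)-d(i,o)\}$. By~\eqref{eq:basic},
\begin{equation}\label{eq:excess}
e_i\le d(b,o)\qquad\text{whenever } w\succeq_ib\text{ for some }w\in W.
\end{equation}
Fix $t\ge0$, and let $E_t=\{i:e_i>t\}$ and $O_t=\{i:2d(i,o)>t\}$. We claim that
\begin{equation}\label{eq:layer}
F(E_t)\le F(O_t)/\phi(Q).
\end{equation}
Call an alternative $a$ {\em far} if $d(a,o)>t$. By~\eqref{eq:basic} with $b=o$, an agent who ranks a far alternative above $o$ belongs to $O_t$. Hence, if all members of $Q_j$ are far, then $N(Q_j,o)\subseteq O_t$ and so $F(O_t)\ge\phi(Q_j)$. There are three cases.
\begin{itemize}
\item If $q$ is not far, then $E_t$ is empty, by~\eqref{eq:excess} with $w=b=q$.
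\item If all members of $Q_0$ are far, then $F(E_t)\le1\le F(O_t)/\phi(Q)$.
\item Otherwise, let $j\ge1$ be the smallest index such that all members of $Q_j$ are far. Then some $b\in D_j$ is not far. By~\eqref{eq:excess}, every agent in $E_t$ ranks $b$ above $w_j$, so $E_t\subseteq N(D_j,w_j)$. Therefore
\[
F(E_t)\le\phi(D_j)\le\phi(Q_j)\le F(O_t).
\]
\end{itemize}
As $\phi(Q)\le1$, this proves~\eqref{eq:layer}. Since $f$ is layered, integrating over $t$ gives $f(e)\le2\,\cost(o)/\phi(Q)$. The lemma follows from $\cost(W)\le\cost(o)+f(e)$.
\end{proof}

\begin{theorem}\label{thm:halving}
For every layered monotone norm, including Avg-of-Max with known groups of arbitrary sizes, and every $s\ge5$, there is an $s$-committee mechanism with distortion at most $3+\frac{20}{2^{s-1}-10}$. For Avg-of-Max with $k$ known groups, a committee of at most $\lceil\log_2k\rceil+1$ alternatives with distortion at most $3$ can be computed in polynomial time.
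\end{theorem}

\begin{proof}
For the first claim, fix a weighting $p$ and start {\sc Halving} from the set $Q$ of Theorem~\ref{thm:undominated} with $q=2^{s-1}$. Since $F(S)\ge\sum_{i\in S}p_i$, we have $\phi(Q)\ge1-10/2^{s-1}$. The committee has at most $s$ members, and Lemma~\ref{lem:halving} gives the bound.

For the second claim, let $Q$ consist of the top choice of one agent from each group. Then $|Q|\le k$, and every set $N(Q,a)$ meets every group, so $\phi(Q)=1$. Strengths and rivals are found by trying each alternative in turn.
\end{proof}

By Theorem~\ref{thm:moa}, the first claim fails for general monotone norms. We close by comparing the two ways of reaching distortion $3$.

\begin{corollary}
For Avg-of-Max with $k\ge2$ known groups, the smallest $s$ that guarantees distortion at most $3$ on all instances is $\Theta(k)$ for $s$-lotteries and $\Theta(\log k)$ for $s$-committees.
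\end{corollary}

\begin{proof}
Theorems~\ref{thm:aom-lottery} and~\ref{thm:aom-lower} force $s>k/45$ and $s>\frac1{16}\log_2k$, respectively. Putting weight $1/k$ on one agent of each group is a weighting, so Corollary~\ref{cor:three} gives a $k$-lottery with distortion at most $3$. Theorem~\ref{thm:halving} gives the committee.
\end{proof}

\section{Conclusion and Open Problems}

Under both group-fair objectives, no fixed number of alternatives guarantees distortion $3$ on all instances, although the optimal group-aware distortion tends to $3$ as that number grows. For symmetric groups, knowing the groups changes the rate of convergence in exactly one of our four settings. For Avg-of-Max committees, it lowers the size needed for distortion $3+\varepsilon$ from $\Theta(1/\varepsilon)$ to $\Theta(\log(1/\varepsilon))$.

Our bounds identify rates and not exact constants. The exact group-aware distortion for small $s$, and above all for $s=1$, is not settled here. It would also be useful to know how large a support is needed for distortion $3$ as a function of the number of alternatives. Finally, our group-aware lower bounds rely on general metrics, and we do not know whether a bounded $s$ suffices for distortion $3$ in Euclidean spaces.

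\end{document}
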